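\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{dfnbis}{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\mathsf{w}}
\newcommand{\tf}{\mathsf{f}}
\newcommand{\ts}{\mathsf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Divergent Examples for the Iterative Computation of\\ Wasserstein Barycenters and Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that the standard fixed-point iteration for Wasserstein barycenters can fail to converge. For every dimension $d\geq10$, every number $n\geq2$ of inputs and all positive weights, we construct inputs and an initial measure, with bounded densities and finite moments of all orders, whose iterates have no limit. We also settle the convergence question for the Majorization-Minimization scheme for $W_2$-medians of Bonnet-Weill, Tacchi-B\'enard and Zaupa. For four suitably weighted planar measures with smooth bounded densities and finite moments of order $p<3$, its cluster points can fill a geodesic segment. The inputs have unbounded and disconnected supports in both examples.
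\end{abstract}

\tableofcontents

\section{Introduction}

A family of probability measures $\nu_1,\ldots,\nu_n$ on $\R^d$ with positive weights $\lambda_i$ summing to one is commonly summarized by its barycenter~\cite{AC}, which minimizes $\sum_i\lambda_iW_2^2(\nu_i,\cdot)$. When some inputs may be corrupted, one removes the squares and obtains a median~\cite{YSG} (see~\cite{CCE} for the $W_1$ version). In both cases, a natural algorithm is to transport the current guess optimally onto each input and to average the resulting maps. We write $T_\mu^\nu$ for the optimal map from $\mu$ to $\nu$.

\begin{dfnbis}[The two schemes]
Let $\mu_0,\nu_1,\ldots,\nu_n$ be absolutely continuous with finite second moments. The \emph{fixed-point iteration} for barycenters~\cite{ABCM} is
\begin{equation}\label{eq:FP}
\mu_{k+1}=\Big(\sum_{i=1}^n\lambda_iT_{\mu_k}^{\nu_i}\Big)_\sharp\mu_k .
\end{equation}
The \emph{Majorization-Minimization (MM) scheme} for medians with parameter $L>0$~\cite[Theorems 4.13 and 5.2]{BTZ} is
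\begin{equation}\label{eq:MM}
\mu_{k+1}=(T_k)_\sharp\mu_k,\qquad T_k=\argmin_{T}\ \frac1{2L}\|T-\Id\|^2_{L^2(\mu_k)}+\sum_{i=1}^n\lambda_i\|T-T_{\mu_k}^{\nu_i}\|_{L^2(\mu_k)} .
\end{equation}
\end{dfnbis}

The general theory of these schemes concerns subsequences. \'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an~\cite[Theorem 3.6]{ABCM} proved that if one input has a bounded density, then~\eqref{eq:FP} is relatively compact and its cluster points are fixed points. Zemel and Panaretos~\cite{ZP} identified~\eqref{eq:FP} as a gradient descent and reached a similar conclusion. The whole sequence therefore converges when the fixed point is unique, and rates are known for Gaussian measures~\cite{CMRS,ACGS}. For medians, Bonnet-Weill, Tacchi-B\'enard and Zaupa~\cite[Theorem 5.2]{BTZ} showed under a moment condition of order $p>2$ that each cluster point of~\eqref{eq:MM} is stationary or equal to an input.

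In~\cite[Remark 5.5]{BTZ}, they leave open whether the whole sequence converges. They suggest either proving that critical points are isolated, or adapting the analysis of Bolte and Pauwels~\cite{BP}, which rests on the Kurdyka--\L{}ojasiewicz inequality. The second route does succeed in finite-dimensional Gaussian models, see e.g.~\cite{YZ}. To our knowledge, no divergent example was available for either scheme.

Our constructions borrow several ideas. It is classical that descent methods can cycle or spiral when the objective is designed for that purpose~\cite{Pow,AMA}, whereas here only the inputs and the starting point may be chosen. The example for medians releases ever smaller masses one after another, a mechanism used by Park and Pego~\cite{PP} for a nonlocal gradient flow. It relies on matchings that persist under the iteration without being optimal, like the non-minimizing fixed points found in~\cite{ABCM}. The example for barycenters uses chains of closely spaced points as wires for mass, as do Andoni, Naor and Neiman~\cite{ANN}. These wires are switched on and off in the manner of an electrical charge pump.

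\paragraph{Contribution.} We show that, under their own hypotheses, the theorems of~\cite{ABCM} and~\cite{BTZ} cannot be strengthened to convergence of the whole sequence.
\begin{enumerate}
\item[$\diamond$] For every $L>0$ and the weights $(\frac25,\frac1{10},\frac1{10},\frac25)$, the MM scheme can diverge in the plane, for inputs with smooth bounded densities and finite moments of order $p<3$. Its cluster points form a segment of global medians, so neither suggested route can succeed in general (Theorem~\ref{thm:MM}).
\item[$\diamond$] The fixed-point iteration can diverge in every dimension $d\geq10$, for any $n\geq2$ and any positive weights, with bounded densities and finite moments of all orders (Theorem~\ref{thm:FP}). This is our main result. It includes the case of two inputs, where the barycenter is simply a point on their geodesic.
\end{enumerate}
Both examples have unbounded supports with infinitely many components. The second requires more work, since the barycenter is unique and there is no segment of minimizers along which to drift. The iterates must instead travel along a curved level set of the objective, moving a fixed amount of mass infinitely often for a finite total decrease in energy.

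\section{Preliminaries and elementary results}

In this section, we recall standard facts and derive an energy inequality for~\eqref{eq:FP}.

\subsection{Optimal plans and translations}

We allow finite measures of any common total mass, always with finite second moments, and refer to~\cite{AGS,Vil} for what follows. A plan is optimal if and only if it is concentrated on a cyclically monotone set. Such a set lies in the subdifferential of a lower semicontinuous convex function. If $\mu$ is absolutely continuous, the optimal plan is unique and induced by $T_\mu^\nu$. If $\nu_1$ has density at most $M$, then so has $(T_\mu^{\nu_1}+T_\mu^{\nu_2})_\sharp\mu$, see~\cite[Section 3]{ABCM}.

\begin{lem}[Separated cells and pairs of bumps]\label{lem:cells}
The following hold.
\begin{enumerate}
\item[(a)] Let $(B_j)$ be balls, each at a distance greater than its diameter from the union of the others. If $\mu,\nu$ are concentrated on $\bigcup_jB_j$ and $\mu(B_j)=\nu(B_j)$ for all $j$, then optimal plans are concentrated on $\bigcup_jB_j\times B_j$.
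\item[(b)] Let $\zeta$ be a density supported in $B(0,\rho)$, and let $\ip xz>\rho(|x|+|z|)$. The optimal map from $\zeta*(\delta_x+\delta_{-x})$ to $\zeta*(\delta_z+\delta_{-z})$ translates the bump at $\pm x$ onto the bump at $\pm z$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), as much mass enters $B_j$ as leaves it, and matching this mass inside $B_j$ would be strictly cheaper. For (b), take a convex $\rho$-Lipschitz function $h$ equal to $|\cdot|^2/2$ on $B(0,\rho)$, and consider $y\mapsto\max_\pm[\pm\ip zy+h(y\mp x)]$. On the bump at $\pm x$, the branch with the same sign exceeds the other by at least $2\ip xz-2\rho(|x|+|z|)$. Its gradient is the required translation.
\end{proof}

\subsection{Particles and dissipation}

For two inputs, dilating $\nu_i$ by $\lambda_i$ turns~\eqref{eq:FP} into the iteration
\begin{equation}\label{eq:lag}
Y_{k+1}=T_{\mu_k}^{\nu_1}(X_k),\qquad Z_{k+1}=T_{\mu_k}^{\nu_2}(X_k),\qquad X_{k+1}=Y_{k+1}+Z_{k+1},
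\end{equation}
where $X_k$ has law $\mu_k$. We start from $X_0=Y_0+Z_0$ for some coupling $(Y_0,Z_0)$ of the inputs. Points of the underlying measure space are called \emph{particles}. We say that a particle \emph{occupies} $Y_k$ and carries the \emph{label} $Z_k$. Outside a null set, any two particles satisfy
\begin{equation}\label{eq:mono}
\ip{X_k-\tilde X_k}{Y_{k+1}-\tilde Y_{k+1}}\geq0,\qquad \ip{X_k-\tilde X_k}{Z_{k+1}-\tilde Z_{k+1}}\geq0 .
\end{equation}

Let $\cG_k=\int\ip{Y_k}{Z_k}$. Optimality gives $\int\ip{X_k}{X_{k+1}-X_k}\geq0$, and $\int|X_k|^2-2\cG_k$ is constant. Hence
\begin{equation}\label{eq:diss}
\int|X_{k+1}-X_k|^2\leq2(\cG_{k+1}-\cG_k).
\end{equation}
We call the left-hand side the \emph{dissipation} of the step.

\section{Divergence of the MM scheme for medians}

In this section, we place four inputs on a geodesic, so that their medians form a segment. Small, wrongly matched pieces of mass then push the iterates back and forth along it.

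\begin{thm}[A divergent MM sequence]\label{thm:MM}
Let $L>0$ and $\lambda=(\frac25,\frac1{10},\frac1{10},\frac25)$. There exist probability measures $\mu_0,\nu_1,\ldots,\nu_4$ on $\R^2$, with bounded $C^\infty$ densities and finite moments of every order $p<3$, for which the cluster points of~\eqref{eq:MM} form a nontrivial geodesic segment. All of them are global medians.
\end{thm}

\subsection{Reduction to a sequence of cells}

After a dilation, we may take $L=1$. For small $\kappa,\delta>0$, set $m_j=\delta\kappa^j$ for $j\geq1$ and $m_0=1-\sum_{j\geq1}m_j$. Given numbers $c_j\in[\frac14,\frac25]$ with $c_0=\frac13$, let $\epsilon_j=(-1)^{j+1}$ and
\[
z_j(a)=e_1+(1+\epsilon_ja)\Big(-c_j,\sqrt{100-c_j^2}\Big),\qquad a\in[-1,1].
\]
Cell $j$ has mass $p_j$ and scale $r_j$, with $p_jr_j^2=m_j$. We take $p_j=m_j^3$ for $j\geq1$ and $p_0=1-\sum_{j\geq1}p_j$.

To a sequence $x=(x_j)$ in $B(0,25)$ we associate a measure $\mu[x]$. It has a bump of mass $p_j/2$ at each point $r_j(10^3e_1\pm x_j)$. The bumps have a fixed smooth profile and radius $\rho m_j^2r_j$, where $\rho>0$ is chosen last. For $j\geq1$ we have $r_j=1/m_j$, so their height is of order $m_j/\rho^2$, and cell $j$ contributes $O(m_j^{3-p})$ to the moment of order $p$. Thus $\mu[x]$ has the regularity and moments claimed in the theorem. The inputs are
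\[
\nu_i=\mu[z(a_i)],\qquad (a_1,a_2,a_3,a_4)=(-1,-\tfrac12,\tfrac12,1).
\]

All iterates will be of the form $\mu[x]$ with
\begin{equation}\label{eq:state}
x_j=z_j(t)-2h_je_1,\qquad |t|\leq\tfrac14,\quad h_j\in[0,1],\quad h_0=0 .
\end{equation}
We start from $t=0$ and $h_j=\frac13$ for $j\geq1$.

Let $i(j)\in\{1,4\}$ be the index with $a_{i(j)}=-\epsilon_j$, so that $z_j(a_{i(j)})=e_1$. For the other three indices, the second coordinates give $\ip{x_j}{z_j(a_i)}\geq1$. The remaining inner product is
\[
\xi_j:=\ip{x_j}{e_1}=1-2h_j-c_j(1+\epsilon_jt).
\]
Cell $j$ is \emph{reversed} if $\xi_j<0$. We set $s_j=1$ in that case and $s_j=0$ otherwise, and let $s_{ij}=s_j\mathbf 1_{i=i(j)}$.

If $|\xi_j|>50\rho m_j^2$ for all $j$, then by Lemma~\ref{lem:cells} the optimal map to $\nu_i$ translates the bumps, sending $\pm x_j$ to $\pm y_{ij}$ with $y_{ij}=z_j(a_i)-2s_{ij}e_1$. The minimizer in~\eqref{eq:MM} lies in the convex hull of the identity and these maps, so it translates the bumps too. The next iterate is therefore $\mu[x']$, where
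\begin{equation}\label{eq:red}
x'=\argmin_{v}\ \frac12\|v-x\|^2+\sum_i\lambda_i\|v-y_i\|,\qquad\|v\|^2=\sum_jm_j|v_j|^2 .
\end{equation}
We study~\eqref{eq:red} for an arbitrary pattern $(s_j)$ with $s_0=0$, and write
\[
e=\sum_jm_j(h_j+s_j),\qquad \Theta(t)=\frac{\lambda_1/(1+t)}{\sum_i\lambda_i/|t-a_i|}=\frac{(1-t)(1-4t^2)}{3(1-3t^2)} .
\]

\begin{lem}[One step of the scheme]\label{lem:step}
There are absolute constants $\vartheta\in(\frac12,1)$ and $c_*,\tau_*>0$ such that, for $e$ small enough, $x'_j=z_j(t')-2h_j'e_1$ with $h_j'\in[0,1]$ and the following properties.
\begin{enumerate}
\item[(a)] If $s_j=0$, then $h_j'\leq\vartheta h_j$. If $s_j=1$, then $|h_j'-\Theta(\epsilon_jt')|\leq\vartheta|h_j-\Theta(\epsilon_jt)|+O(e)$.
\item[(b)] One has $t'-t=\sum_jm_jF_j+O(e^2)$ with $F_j=O(h_j+s_j)$. Moreover $\epsilon_jF_j\geq c_*$ whenever $s_j=1$ and $|t'|+|h'_j-\frac13|\leq\tau_*$.
\end{enumerate}
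\end{lem}

\begin{proof}
The vector $x-y_i$ is within $O(\sqrt e)$ of $z(t)-z(a_i)$, and $\sum_i\lambda_i\operatorname{sgn}a_i=0$. The gradient at $x$ of the sum in~\eqref{eq:red} is thus $O(\sqrt e)$, and by convexity so is $\|x'-x\|$. In particular, the distances $d_i=\|x'-y_i\|$ are bounded above and below.

With $w_i=\lambda_i/d_i$, optimality reads $x'-x=\sum_iw_i(y_i-x')$, that is,
\begin{equation}\label{eq:opt}
t'-t=\sum_iw_i(a_i-t'),\qquad h_j'=\frac{h_j+w_{i(j)}s_j}{1+\sum_iw_i}.
\end{equation}
Cell $0$ shows that $t'=t+O(\sqrt e)$. Next,
\[
d_i^2=100(t'-a_i)^2+4\sum_jm_j\big[\epsilon_jc_j(t'-a_i)(h_j'-s_{ij})+(h'_j-s_{ij})^2\big],
\]
and the last sum is $O(e)$. Expanding $1/d_i$ in~\eqref{eq:opt} gives the formula in (b), with
\[
F_j=-\frac1{500}\sum_i\lambda_i\operatorname{sgn}(a_i)\bigg[\epsilon_jc_j\frac{h_j'-s_{ij}}{t'-a_i}+\frac{(h_j'-s_{ij})^2}{(t'-a_i)^2}\bigg].
\]
When $s_j=1$, $t'=0$ and $h_j'=\frac13$, the first terms sum to zero and the second terms sum to $-\frac2{15}\epsilon_j$. Continuity completes the proof of (b). Finally, $t'-t=O(e)$ and $w_{i(j)}/\sum_iw_i=\Theta(\epsilon_jt')+O(e)$, so (a) follows from~\eqref{eq:opt}.
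\end{proof}

\subsection{Construction of the oscillations}

\begin{proof}[Proof of Theorem~\ref{thm:MM}]
Let $G(t)=(1-2\Theta(t))/(1+t)$. Then $G(0)=G'(0)=\frac13$, and
\begin{equation}\label{eq:xi}
\xi_j=(1+\epsilon_jt)\big(G(\epsilon_jt)-c_j\big)-2\big(h_j-\Theta(\epsilon_jt)\big).
\end{equation}
Fix $\tau\in(0,\frac18)$ such that $G'\geq\frac14$, $G\in[0.3,0.35]$ and $|t|+|\Theta(t)-\frac13|\leq\tau_*/2$ on $[-2\tau,2\tau]$. Put $\tau_j=\tau j/(j+1)$.

Rather than choosing the $c_j$ directly, we choose the tails $S_j=\sum_{l\geq0}m_{j+2l}c_{j+2l}$ for $j\geq1$. Each $S_j$ will be within $m_j^2$ of $\sum_lm_{j+2l}G(\tau_{j+2l})$. Then
\[
c_j=(S_j-S_{j+2})/m_j\quad\text{satisfies}\quad|c_j-G(\tau_j)|\leq2m_j .
\]
We say that the scheme is in \emph{phase $J$} when the reversed cells are those with $j\geq J$. Set $\eta_J=\delta J\vartheta^J$. Below, constants do not depend on $\delta$ or $J$, and we take $\delta$ so small that $\eta_J$ is negligible compared with $\tau/J^2$ for every $J$.

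\smallskip\noindent\emph{Analysis of one phase.} Suppose that phases $1,\ldots,J-1$ have each lasted at least one step, with $|t|\leq2\tau$, and that phase $J$ begins with $\epsilon_Jt=-\tau_{J-1}+O(\eta_J)$. This holds for $J=1$. Run~\eqref{eq:red} with the pattern of phase $J$ for as long as $|t|\leq2\tau$.

After $l$ steps, Lemma~\ref{lem:step}(a) gives $h_j\leq\vartheta^{J-1-j+l}$ for $j<J$. With $\kappa\leq\frac14$, this yields
\[
\sum_{j<J}m_jh_j=O(\delta\vartheta^{J+l}),\qquad e=O(\delta\vartheta^J).
\]
The value of $e$ at a time $i$ steps earlier was $O(\delta\vartheta^{\max(J-i,0)})$. Summing the second recursion of Lemma~\ref{lem:step}(a) therefore gives
\begin{equation}\label{eq:track}
h_j=\Theta(\epsilon_jt)+O(\eta_J)\qquad\text{for all }j\geq J .
\end{equation}
For $\kappa$ small, cell $J$ dominates all later cells in Lemma~\ref{lem:step}(b), so that
\[
\epsilon_J(t'-t)\geq\tfrac12c_*m_J-O(\delta\vartheta^{J+l}).
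\]
Thus $\epsilon_Jt$ stays above $-\tau_{J-1}-O(\eta_J)$, moves by $O(\eta_J)$ at each step, and exceeds $\tau$ within $O(1/m_J)$ steps.

By~\eqref{eq:xi} and~\eqref{eq:track}, $\xi_J$ first becomes nonnegative at a time when $\epsilon_Jt=\tau_J+O(\eta_J)$. Up to and including that time, $|t|\leq\tau_J+O(\eta_J)$, so all later cells have $\xi_j\leq-c/J^2$ for some $c>0$. Once a cell is no longer reversed, $\xi_j'$ is a convex combination of $\xi_j$ and of the numbers $1-c_j(1+\epsilon_ja_i)\geq\frac15$. It never becomes reversed again. Hence phase $J+1$ begins as required.

\smallskip\noindent\emph{Avoiding ties.} It remains to ensure that $|\xi_J|\geq cm_J^2$ during phase $J$ and at its end. All reversed cells of a given parity share the same $h_j$, and the squared distances in~\eqref{eq:red} are affine in $(c_j)$. The run with the pattern of phase $J$ therefore depends only on $S_1,\ldots,S_{J+1}$.

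Varying $S_{J+2}$ leaves this run unchanged and moves $c_J$ through an interval of length $2\kappa^4m_J$. Since $|\partial\xi_J/\partial c_J|\geq\frac12$, each of the $O(1/m_J)$ steps rules out an interval of length at most $4cm_J^2$. Some admissible value remains if $c$ is small, uniformly in $J$. We choose the $S_j$ in this way, one after another, and then take $\rho<c/50$ small. This justifies the reduction to~\eqref{eq:red} at every step.

\smallskip\noindent\emph{The cluster set.} We have $e\to0$ and $t'-t\to0$, while $t$ has upper limit $\tau$ and lower limit $-\tau$. The cluster set is thus $\{\mu[z(t)]:|t|\leq\tau\}$. As $\ip{z_j(a)}{z_j(a')}\geq\frac1{25}$, Lemma~\ref{lem:cells} gives $W_2(\mu[z(a)],\mu[z(a')])=10|a-a'|$, so this set is a geodesic segment. Its points attain the lower bound $\frac25W_2(\nu_1,\nu_4)+\frac1{10}W_2(\nu_2,\nu_3)$ that the triangle inequality imposes on the objective.
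\end{proof}

\section{Divergence of the fixed-point iteration for barycenters}

In this section, we prove our main result.

\begin{thm}[A divergent fixed-point sequence]\label{thm:FP}
Let $d\geq10$, $n\geq2$, and let $\lambda_1,\ldots,\lambda_n>0$ sum to one. There exist probability measures $\mu_0,\nu_1,\ldots,\nu_n$ on $\R^d$, with bounded densities and finite moments of all orders, for which~\eqref{eq:FP} does not converge, even weakly.
\end{thm}

It suffices to find a divergent instance of~\eqref{eq:lag} in $\R^{10}$. After normalizing masses, we then take the dilate of $\nu_1$ by $1/\lambda_1$ as first input, and $n-1$ copies of the dilate of $\nu_2$ by $1/(1-\lambda_1)$ as the others. For $d>10$, we take the product of every measure with the uniform law on a cube.

We first build a \emph{bulk}, whose relevant fixed points are described by a two-dimensional vector $q$ of masses and have $\cG=E(q)$ for a concave function $E$. We then add a sequence of very light \emph{pumps}. Each one moves $q$ a short way, almost along a level curve of $E$, and then disconnects. A pump works by many small transfers of mass. It stores the energy of favorable transfers by lifting a weight, and spends it on unfavorable ones.

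\subsection{The bulk and its fixed points}

Write the coordinates of $\R^{10}$ as $(s_1,s_2,\xi;\,b,\theta,\omega_1,\ldots,\omega_5)$. We call the first three \emph{visible}. Let $\cB=B(0,50)$. The measure $\nu_1^0$ is Lebesgue measure on the three \emph{rows}
\[
P_a=[10a,10a+1]\times[0,1]\times[-1,1]\times[-1,0]^7,\qquad a=1,2,3 .
\]
The measure $\nu_2^0$ puts mass $3$ uniformly on each of the closed unit balls $Q_\pm$ centered at $\pm\Lambda e_\xi$, where $\Lambda=10^5$. A particle has \emph{type} $\pm$ if its label is in $Q_\pm$.

If $x\in\cB+Q_+$ and $\tilde x\in\cB+Q_-$, then
\begin{equation}\label{eq:above}
\ip{x-\tilde x}{y-\tilde y}\geq0\quad\Longrightarrow\quad\xi(y)-\xi(\tilde y)\geq-10^{-3}|y-\tilde y| .
\end{equation}
By~\eqref{eq:mono}, the two types cannot exchange labels while they occupy points of $\cB$.

For a coupling $\gamma$ of $\nu_1^0$ and $\nu_2^0$, set $q_a(\gamma)=\gamma(P_a\times Q_+)-1$. The vector $q(\gamma)$ lies in the plane $\{q_1+q_2+q_3=0\}$. On this plane, for $|q|_\infty\leq1$, define
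\[
E(q)=\max\Big\{\int\ip yz\,d\gamma\ :\ q(\gamma)=q\Big\}.
\]
A point given by three coordinates is understood to have its other seven equal to zero. We will use the points $A=(0,10,1)$ and $B=(0,-10,1)$.

\begin{lem}[Energy of the bulk]\label{lem:E}
The function $E$ is concave, is $C^1$ on $\{|q|_\infty<1\}$, and has $0$ as its only maximizer. For $|q|_\infty<1$, there is a convex Lipschitz function $h^q$ on $Q_+$, unique up to a constant, such that $y=\nabla h^q(z)$ almost everywhere on $\{z\in Q_+\}$ for every optimizer. If $H^q(y)=\max_{z\in Q_+}[\ip yz-h^q(z)]$, then
\[
U(q):=H^q(B)-H^q(A)
\]
is continuous in $q$.
\end{lem}

\begin{proof}
Concavity is clear. The unconstrained optimal plan is unique, hence invariant under the reflection $\xi\mapsto-\xi$. So $0$ is the only maximizer.

Let $-c$ be a supergradient at $q$. Every optimizer $\gamma$ maximizes the integral of $\ip yz+\sum_ac_a\mathbf1_{P_a\times Q_+}$ over all couplings. Kantorovich duality provides potentials $g,h$ that are convex and uniformly Lipschitz on each $P_a$ and $Q_\pm$, with $\nabla g(y)=z$ and $\nabla h(z)=y$ for $\gamma$-almost every $(y,z)$. Thus $\gamma$ determines them up to a constant on each piece. All six blocks $P_a\times Q_\pm$ carry mass, so $\gamma$ also determines the differences $c_a-c_{a'}$. The supergradient is therefore unique, and $E$ is $C^1$.

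Take $h^q=h|_{Q_+}$. If $q_n\to q$, then along a subsequence the optimizers converge weakly to an optimizer for $q$, and the normalized functions $h^{q_n}$ converge uniformly. The subgradient relation passes to the limit and identifies the limit as $h^q$.
\end{proof}

\begin{lem}[Rigidity of fixed points]\label{lem:rigid}
Let $\gamma$ couple $\nu_1^0$ and $\nu_2^0$, with $q=q(\gamma)$ and $|q|_\infty\leq\frac12$. Suppose that $y+z$ has an absolutely continuous law, and that $y+z\in\partial\varphi(y)\cap\partial\psi(z)$ on $\operatorname{supp}\gamma$ for convex functions $\varphi,\psi$. Set
\[
g=\varphi-\tfrac12|\cdot|^2,\qquad h=\psi-\tfrac12|\cdot|^2,\qquad H_\pm(y)=\max_{z\in Q_\pm}[\ip yz-h(z)].
\]
Then $h$ is convex on each $Q_\pm$, the plan $\gamma$ attains $E(q)$, and $H_+(B)-H_+(A)=U(q)$. Points of $P_a$ near the face $\{\xi=\pm1\}$ are matched only with $Q_\pm$, and there $g-H_\pm$ equals a constant $c_a^\pm$. With $c_a=c_a^+-c_a^-$, one has
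\begin{equation}\label{eq:grad}
\ip{\nabla E(q)}{e_{a'}-e_a}=c_a-c_{a'} .
\end{equation}
\end{lem}

\begin{proof}
The functions $\varphi$ and $\psi$ have a bounded subgradient at every point of the rows and of $Q_\pm$ respectively, so they are Lipschitz there. With $x=y+z$, monotonicity of $\partial\varphi$ gives
\[
\ip{x-\tilde x}{(x-\tilde x)-(z-\tilde z)}\geq0\qquad\text{on }\operatorname{supp}\gamma .
\]
The Alexandrov Hessian $S$ of $\psi$ therefore satisfies $S^2\geq S$ almost everywhere on $Q_\pm$. Since $x=\nabla\psi(z)$ has an absolutely continuous law, $\det S>0$ almost everywhere~\cite[Lemma 5.5.3]{AGS}. Hence $S\geq I$. The singular part of $D^2\psi$ is nonnegative, so $h$ is convex on each ball. It follows that $\nabla g(y)=z=\nabla H_\pm(y)$ almost everywhere on $\{z\in Q_\pm\}$.

By~\eqref{eq:above}, the two types are separated in $P_a$ by a graph $\xi=f_a$ over the other coordinates, with $f_a$ $10^{-3}$-Lipschitz. The volume above it is $1+q_a\in[\frac12,\frac32]$, so it stays away from the faces $\{\xi=\pm1\}$. Both sides are connected, and $g-H_\pm$ is thus a constant $c_a^\pm$ on the corresponding side.

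The function $H_+-H_-$ increases with $\xi$, and $g$ is continuous across the graph. Hence $g=\max_\pm(H_\pm+c_a^\pm)$ on $P_a$, which gives
\[
g(y)+h(z)\geq\ip yz+c_a^\pm\qquad\text{on }P_a\times Q_\pm ,
\]
with equality $\gamma$-almost everywhere. Integrating against other couplings shows that $\gamma$ attains $E(q)$ and that $-c$ is a supergradient. Lemma~\ref{lem:E} gives the remaining claims.
\end{proof}

\begin{lem}[Relaxation of the bulk]\label{lem:relax}
Run~\eqref{eq:lag} with inputs $\nu_1^0,\nu_2^0$, and let $q^k$ be the value of $q$ at time $k$. Then $q^k$ has a limit $q^\infty$. If $|q^\infty|_\infty\leq\frac12$, then $\cG_k\to E(q^\infty)$. Moreover, $q^\infty$ can be made nonzero and arbitrarily small, with $\mu_0$ of bounded density.
\end{lem}

\begin{proof}
A particle that changes rows keeps its type and so has $|X_{k+1}-X_k|\geq1$. By~\eqref{eq:diss}, $|q^{k+1}-q^k|\leq4(\cG_{k+1}-\cG_k)$, which is summable.

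Any cluster point of the laws of $(X_{k-1},Y_k,Z_k)$ satisfies $x=y+z$. It is optimal in both $(x,y)$ and $(x,z)$, and its first marginal has a bounded density. Lemma~\ref{lem:rigid} then gives the limit of $\cG_k$.

Finally, start from an optimizer for a small $q\neq0$. On each row, $z$ is the gradient of a convex function of $y$, so $y+z$ has a bounded density. As $\nabla E(0)=0$, we get $|q^\infty-q|\leq4(E(0)-E(q))=o(|q|)$.
\end{proof}

\subsection{Construction of a pump}\label{sec:pump}

A \emph{system} is the bulk together with finitely many pumps, operating during successive disjoint time intervals. We now add one pump to a system. Its data are:
\begin{itemize}
\item vectors $v_1,\ldots,v_K$ of the form $e_{a'}-e_a$ with $a\neq a'$, where $K\geq2$ and $v:=\sum_iv_i$;
\item a mesh $\sigma\leq\frac1{10}$ with $1/\sigma$ an integer, a number $\tau>0$, and reals $t_0,\ldots,t_K$.
\end{itemize}
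The pump will run through $N$ periods and carry a load $\delta=\tau/N$. It adds to $\nu_1$ uniform masses on tiny balls, called \emph{sites}. It adds to $\nu_2$ one tiny ball of labels for each new type of particle.

\paragraph{Hubs, rungs and lanes.} There are two \emph{hubs} with visible positions $A$ and $B$, and $K$ \emph{rungs} at $C_i=(-10Ki,0,1)$. Each is a site of mass $\delta$, and we set $C_{K+1}=C_1$. The hubs will be shared by type $+$ and a new type $\tf$, the fluid. The rungs will be shared by $\tf$ and a new type $\tw$, the weight.

A \emph{lane} consists of sites placed at spacing $\sigma$ along a polygonal path, endpoints excluded, and is intended for one type. A permanent $\tw$-lane, with sites of mass $\delta$, follows the segment from $C_1$ to $C_K$. The other lanes are opened temporarily, in the following combinations. Let $O_a^\pm=(10a,0,\pm1)\in P_a$.
\begin{itemize}
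\item A \emph{reset} consists of a straight $+$-lane from $A$ to $B$ and a straight $\tf$-lane from $B$ to $A$.
\item \emph{Stroke $i$}, where $v_i=e_{a'}-e_a$, consists of the five lanes other than the $\tw$-lane in
\begin{equation}\label{eq:circuit}
O_a^+\xrightarrow{\ +\ }A\xrightarrow{\ \tf\ }C_i\xrightarrow{\ \tw\ }C_{i+1}\xrightarrow{\ \tf\ }B\xrightarrow{\ +\ }O_{a'}^+,\qquad O_{a'}^-\xrightarrow{\ -\ }O_a^- .
\end{equation}
The $-$-lane is straight. The $+$-lanes turn at $(10a,10,1)$ and $(10a',-10,1)$ respectively. Each $\tf$-lane has three axis-parallel segments, with the middle one on $\{s_2=10K\}$ for the first lane and on $\{s_2=-10K\}$ for the second.
\end{itemize}

\paragraph{Tapes.} The inputs cannot depend on time, so sites must be opened and closed by other particles. A \emph{tape} is a finite sequence of \emph{frames} of equal mass. A frame is a family of sites sharing its mass equally, and the frames lie at strictly increasing levels $\theta$. A \emph{blank} frame is a single site at the visible origin. We use two tapes.
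\begin{itemize}
\item Tape $1$ has frames of mass $m\leq\delta/4$. With $N'=2KN$, it is the sequence $(\text{blank},\text{blank},F_l)$ for $0\leq l<4N'$, followed by two blanks. The frames $F_{2N'},\ldots,F_{3N'-1}$ are $N$ repetitions of: reset, stroke $1$, reset, stroke $2$, \ldots, reset, stroke $K$. The other $F_l$ are blank.
\item Tape $2$ has six frames of mass $2\delta$. The fourth consists of the two hubs, and the others are blank.
\end{itemize}
Given a large integer $T$, set $\kappa_1=m/T$ and $\kappa_2=2\delta/(3N'T)$. For tape $j$, let $M_j$ be the mass of two frames and $M_j+\Pi_j$ that of all its frames. We give this tape two more sites at the visible origin: a \emph{gate} of mass $\kappa_j$ at $\theta=4D_j$, and a \emph{depot} of mass $\Pi_j-\kappa_j$ at $\theta=8D_j$.

\paragraph{New types.} Fix a small $\beta>0$, and let $u_j=e_b+\sqrt\beta\,e_{\omega_j}$ for $1\leq j\leq5$. All new sites have centers with $b=-\beta$ and, apart from gates and depots, $\theta\in[0,\beta]$. The \emph{rank} of a point $y$ for group $j$ is $\ip{u_j}y/\beta$. We choose the coordinates $\omega_j$ of the centers to obtain the ranks below. Every unlisted rank is $-1$.
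\begin{center}\small
\begin{tabular}{@{}cllll@{}}\toprule
Group&Type&Center of labels&Mass&Ranks\\\midrule
$j=1,2$&incoming&$2R_ju_j-3D_je_\theta$&$\Pi_j$&all sites of tape $j$: $1$\\
&outgoing&$R_ju_j+3D_je_\theta$&$\Pi_j$&\\
$3$&$\tw$&$R_3u_3$&$\delta+{}$mass of $\tw$-lane&$\tw$-lane: $2$; rungs: $1$\\
$4$&$\tf$&$R_4u_4$&$K\delta$&rungs, $\tf$-lanes: $3$; hubs: $2$; blanks: $1$\\
$5$&$\ts$&$R_5u_5$&$3\delta+2m$&blanks: $1$\\\bottomrule
\end{tabular}
\end{center}
The two inputs receive the same total mass. The spare type $\ts$ replaces bulk particles that leave the rows.

We also shift the rungs along $\omega_3$, and hub $A$ along $\omega_4$, so that their centers, marked with hats, satisfy
\begin{equation}\label{eq:tune}
R_3\ip{u_3}{\hat C_i}=R_3\beta+t_i,\qquad R_4\ip{u_4}{\hat A-\hat B}=t_0 .
\end{equation}
This changes the ranks by arbitrarily little when $R_3$ and $R_4$ are large.

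\paragraph{Order of the parameters.} We choose the following, each sufficiently large or small in terms of the earlier pumps, the data and the preceding choices:
\[
\beta;\quad R_5,\ R_4,\ R_3,\ D_2,\ R_2;\quad r;\quad N;\quad D_1,\ R_1;\quad r';\quad m;\quad T .
\]
Here $r'\leq r$ is the radius of the sites of tape $1$ and of the labels of group $1$, and $r$ is the radius of all the other new balls. The levels of the frames of tape $j$ are fixed before $D_j$. In particular, we can ensure the following.
\begin{itemize}
\item Hubs, rungs and lane sites lie within $\sigma^2$ of their visible positions, and $R_3r\leq\sigma$. On every site, the ranks are within $\frac1{10}$ of the listed values.
\item For the new groups, the rows have rank at most $0$ and the sites of earlier pumps have rank at most $-1$. For the groups of earlier pumps, the new sites have rank at most $\frac12$.
\item The densities of the pump, and any prescribed moments, tend to zero as $N\to\infty$.
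\end{itemize}
The last property holds because the masses $\delta$ and $m$ are chosen after the positions and radii of the balls that carry them.

At time $0$, the incoming particles of each tape fill its gate and depot, and the outgoing ones fill all frames but the first two. Type $\tw$ fills its lane and $C_1$. Type $\tf$ fills the other rungs, and shares the four remaining blanks with $\ts$. Labels are independent of sites within each new type, so the initial density is bounded by that of the labels.

\paragraph{Operation of the pump.} Call a part of a frame \emph{open} if it is not occupied by the group of its tape. The pump is \emph{idle} when only blanks are open. We identify the frames of tape $j$ with consecutive subintervals of $[0,M_j+\Pi_j]$, with lengths equal to their masses.

\begin{lem}[Allocation of the sites]\label{lem:alloc}
Every particle keeps its type, and the following hold at each time $k$.
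\begin{enumerate}
\item[(a)] Group $j\in\{1,2\}$ stays on tape $j$ and fills its gate and depot. The open mass of a frame is the length of its intersection with $[\alpha,\alpha+M_j]$, where $\alpha=\min(\lfloor k/2\rfloor\kappa_j,\Pi_j)$.
\item[(b)] Type $\tw$ fills its lane and has mass $\delta$ on the rungs. Type $\tf$ fills the rest of the rungs and the open $\tf$-lanes. Its remaining mass occupies the open hubs, and overflows onto blanks only if it fills them. Type $\ts$ fills the remaining blanks and overflows only into the rows.
\item[(c)] The open $\pm$-lanes are filled by type $\pm$, and the rest of the open hubs by type $+$.
\item[(d)] The particles of an idle pump occupy exactly the sites of that pump.
\end{enumerate}
In particular, the previous system evolves unchanged until the new pump first ceases to be idle.
\end{lem}

\begin{proof}
We argue by induction on $k$, treating the groups $j=1,\ldots,5$ of the newest pump in order. At the turn of group $j$, remove the preceding groups and the mass they occupy. The remaining sites lie in a ball whose radius does not depend on $R_j$. So do the values $X_k$ of the remaining particles, once the multiple of $R_ju_j$ is subtracted for group $j$.

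For $R_j$ large,~\eqref{eq:mono} has two consequences. First, no type of group $j$ exchanges labels with another remaining type. For $j\leq2$, apply this to the incoming type and then to the outgoing one. Second,
\begin{equation}\label{eq:prio}
\begin{gathered}\text{if group $j$ occupies a point of rank $\varrho$,}\\ \text{then it occupies all remaining mass of rank at least $\varrho+\tfrac14$.}\end{gathered}
\end{equation}
Indeed, a violation gives a pair in~\eqref{eq:mono} with inner product at most $-R_j\beta/4+O(1)$.

Let $j\in\{1,2\}$. Group $j$ has less mass than tape $j$, by exactly $M_j$, so~\eqref{eq:prio} keeps it on that tape. Up to an error below $D_j/4$, the $\theta$-coordinate of $X_k$ is $D_j$ times the entry in the following table. For all other remaining particles the entry is $0$.
\begin{center}
\begin{tabular}{lccc}\toprule
&on a frame&at the gate&in the depot\\\midrule
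incoming&$-3$&$1$&$5$\\
outgoing&$3$&$7$&$11$\\\bottomrule
\end{tabular}
\end{center}
All centers of tape $j$ have the same rank for group $j$. For two particles sent to this tape, the terms of~\eqref{eq:mono} that contain $R_j$ are thus at most $1$, by the choice of the radius. The other terms outside the $\theta$-direction are bounded independently of $D_j$. For $D_j$ large, a particle with a larger entry therefore never goes to a lower level.

This sorting rule determines the masses. While the depot contains incoming particles, two steps alternate. In the first, outgoing mass $\kappa_j$ moves from the frames to the gate, and the incoming mass at the gate lands just above the open part. In the second, the outgoing mass at the gate trades places with incoming mass in the depot, and all incoming mass on the frames moves below the open part. Since $\Pi_j/\kappa_j$ is an integer, the process ends with the outgoing type filling the gate and depot. This proves (a).

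For $\tw$ and $\tf$, assertion (b) follows from~\eqref{eq:prio} and the table of ranks. The blanks they leave have mass at most $M_1+M_2-\delta=3\delta+2m$, so $\ts$ fills them. For $\delta$ small, the rows have more than $3\delta+2m$ of mass with rank at least $-\frac12$ for group $5$. Hence $\ts$ occupies no other site.

If the newest pump is idle, counting masses gives (d). What remains is then the previous system, to which we apply induction on the number of pumps. If it is not idle, then all earlier pumps have finished, because $T$ is large. Its remaining sites are hubs and $\pm$-lanes. They lie in $\cB$ and have rank at most $\frac12$ for the earlier groups. The particles of types $\pm$ also come from $\cB$. We include $\cB$ in the bounds used to choose the parameters of every pump, so the argument above applies to each earlier pump in turn and proves (d).

Finally, only types $\pm$ remain. By~\eqref{eq:above}, if one of type $+$ went to $\{\xi<-\frac12\}$, then all those of type $-$ would go to $\{\xi<-\frac25\}$. The remaining mass there is less than $3$, so this is impossible. Together with the symmetric statement, this gives (c).
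\end{proof}

By (a), the pump is idle up to time $k_0=6N'T$ and from time $24N'T$ on. In between come $N'$ consecutive \emph{phases}, one for each reset or stroke, grouped into $N$ \emph{periods} of $2K$ phases. The hubs are fully open throughout the phases. Only the lanes of the current phase can be open. They are closed at both ends of the phase, and fully open for at least $T$ steps.

\subsection{The displacement produced by a pump}

From time $k_0$ on, we discard the earlier pumps. By Lemma~\ref{lem:alloc}(d), the bulk and the new pump follow~\eqref{eq:lag} by themselves. Let $\cG_k$ refer to these particles, and let $\cD_k$ be their total dissipation between times $k_0$ and $k$. Let $q^k$ be the vector of masses of type $+$ in the three rows, projected orthogonally onto the zero-sum plane. This agrees with the previous definition when the pump is idle.

\begin{lem}[A pump prescribes the direction of motion]\label{lem:cons}
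There is an absolute constant $C_0\geq1$ such that, for $k\geq k_0$,
\[
|q^k-q^{k_0}-x_kv|\leq C_0\cD_k+O(K^2\delta),
\]
where $(x_k)$ is an eventually constant sequence with $|x_k|\leq\tau$.
\end{lem}

\begin{proof}
Let $W_i$ be the mass of type $\tw$ on $C_i$. Consider a phase of stroke $i$, with $v_i=e_{a'}-e_a$ and dissipation $\Delta$. Let $x\in[-\delta,\delta]$ be the decrease of $W_i$ over this phase. Labels move by at most $2$, so a jump of $Y$ of length $\ell\geq4$ costs at least $\ell^2/4$ per unit mass.

Type $\tf$ is confined to the following regions: $A$ and $C_i$ with the lane between them; $C_{i+1}$ and $B$ with the lane between them; and each of the other rungs. These regions are at least $8$ apart, and each of the other rungs is at least $8K$ from everything else in the list. The other $W_l$ thus change by at most $\Delta/K^2$ in total. As $\sum_lW_l=\delta$, the increase of $W_{i+1}$ differs from $x$ by at most $\Delta/K^2$.

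The mass of $\tf$ in each region changes by at most $\Delta$, and the lanes are closed at both ends of the phase. Hence the mass of type $+$ increases by $x+O(\Delta)$ in $A$ and decreases by $x+O(\Delta)$ in $B$.

Type $+$ is confined to three regions at least $8$ apart: $P_a$ and $A$ with their lane; $P_{a'}$ and $B$ with their lane; and the third row. So $q$ changes by $xv_i+O(\Delta)$. In the same way, a reset changes $q$ by $O(\Delta)$ and each $W_l$ by at most $\Delta/K^2$. Before the first phase and after the last, the change in $q$ is also bounded by a multiple of the dissipation.

Let $x^{(i)}$ be the sum of the numbers $x$ over the strokes of index $i$ completed by time $k$, so that $|x^{(i)}|\leq N\delta=\tau$. Since $W_i$ stays in $[0,\delta]$,
\[
|x^{(i)}-x^{(i-1)}|\leq\delta+\cD_k/K^2 .
\]
Therefore $\sum_ix^{(i)}v_i=x^{(1)}v+O(K^2\delta+\cD_k)$. An unfinished phase contributes $O(\delta+\cD_k)$, because the hubs and open lanes have mass $O(\delta)$. We take $x_k=x^{(1)}$.
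\end{proof}

Using Lemma~\ref{lem:relax}, fix an initial coupling of the bulk whose limit $\bar q\neq0$ is small, and set $\Delta_0=E(0)-E(\bar q)>0$. Since $0$ is the only maximizer of $E$, we may assume that on the compact set
\[
\cA=\{q:\ \Delta_0/2\leq E(0)-E(q)\leq2\Delta_0\}
\]
one has $|q|\leq\frac14$ and $0<4C_0|\nabla E|\leq1$. Let $\mathbf t(q)$ be the rotation of $\nabla E(q)/|\nabla E(q)|$ by a right angle. The \emph{final state} of a system is $\lim_kq^k$, which exists by Lemmas~\ref{lem:relax} and~\ref{lem:alloc}.

\begin{prop}[Motion along a level curve]\label{prop:move}
For every $\eps\in(0,\frac14)$, there is $\ell_\eps>0$ with the following property. To any system with final state $q\in\cA$, one can add a pump so that the new final state $q'$ satisfies
\[
|q'-q-\ell\,\mathbf t(q)|\leq3\eps\ell,\qquad|E(q')-E(q)|\leq7\eps\ell
\]
for some $\ell\in[\ell_\eps,\eps]$. The pump can start arbitrarily late. Its densities, and finitely many prescribed moments, can be made arbitrarily small.
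\end{prop}

\begin{proof}
\emph{Step 1: choice of the data.} Write $V=\nabla E(q)$. Choose a zero-sum integer vector $v$ with
\begin{equation}\label{eq:v}
\big|v/|v|-\mathbf t(q)\big|\leq\eps,\qquad\tfrac14\eps|V||v|\leq\ip Vv\leq\eps|V||v| ,
\end{equation}
and write it as $v_1+\cdots+v_K$ as in Section~\ref{sec:pump}. Finitely many vectors $v$ suffice for all $q\in\cA$. The constants $\eps',\varrho,\tau,\sigma$ below can thus be chosen to depend only on $\eps$.

Take $\eps'\in(0,\eps)$ with $\ip Vv\geq2K\eps'$. Take $\varrho\in(0,\eps)$ such that $\nabla E$ and $U$ vary by at most $\eps'/8$ within distance $\varrho$ of any point of $\cA$. Take $\tau>0$ with $3\tau|v|\leq\varrho$. With $t_{K+1}=t_1$, choose the $t_i$ so that
\begin{equation}\label{eq:t}
U(q)+t_0=\eps',\qquad\ip V{v_i}+t_{i+1}-t_i=\ip Vv/K\geq2\eps' .
\end{equation}
The mesh $\sigma$ is fixed in Step 3. We write $o(1)$ for errors that tend to zero as $N\to\infty$, uniformly in time, with the later parameters chosen accordingly.

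\smallskip\noindent\emph{Step 2: an upper bound on the dissipation.} Since $T$ is large, Lemma~\ref{lem:relax} gives $q^{k_0}=q+o(1)$ and $\cG_{k_0}=E(q)+o(1)$. At any later time, the particles of types $\pm$ in the rows can be completed to a coupling of $\nu_1^0$ and $\nu_2^0$ by adding mass $O(\delta)$. All other particles contribute $o(1)$ to $\cG_k$, because the second moments of the pump tend to zero. By concavity of $E$ and~\eqref{eq:diss},
\[
\cD_k\leq2\ip V{q^k-q}+o(1).
\]
Combine this with Lemma~\ref{lem:cons}, the bound $4C_0|V|\leq1$ and~\eqref{eq:v}. We obtain
\begin{equation}\label{eq:upper}
\cD_k\leq4x_k\ip Vv+o(1),\qquad|q^k-q-x_kv|\leq\eps|x_k||v|+o(1).
\end{equation}
In particular, $|q^k-q|\leq\varrho$ for all $k\geq k_0$ when $N$ is large.

\smallskip\noindent\emph{Step 3: no phase can stall.} Define the \emph{supplies} of a reset to be the masses of $+$ in $A$ and of $\tf$ in $B$. The supplies of stroke $i$ are the masses of $\tf$ in $A$, of $\tw$ on $C_i$, of $\tf$ on $C_{i+1}$, and of $+$ in $B$. We claim that, for large $N$,
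\begin{equation}\label{eq:stall}
\text{every phase contains a time at which one of its supplies is below }\delta/(4K).
\end{equation}

Suppose that this fails along a sequence $N\to\infty$. We may assume that it always fails for a reset, or always for a stroke of the same index $i$. The total dissipation is bounded, so there is a time $k$ at which the lanes are fully open and $\int|X_k-X_{k-1}|^2=O(1/T)$.

As $T$ is chosen last, we can select particles with $|X_k-X_{k-1}|\leq\delta$: one from each supply, and one from each site of the open lanes and of the $\tw$-lane. They have the intended types by Lemma~\ref{lem:alloc}. We select them in the full-measure set on which both plans are cyclically monotone. Their number, positions and labels are bounded independently of $N$.

Pass to a subsequence along which their triples $(X_{k-1},Y_k,Z_k)$ converge, as does the law of this triple restricted to types $\pm$. In the limit $x=y+z$, and the limit law gives a coupling $\gamma$ of $\nu_1^0$ and $\nu_2^0$. Under $\gamma$, the law of $y+z$ has a bounded density, and $\tilde q=q(\gamma)$ satisfies $|\tilde q-q|\leq\varrho$. Cyclical monotonicity passes to the limit. There are therefore convex functions $\varphi,\psi$ with $y+z\in\partial\varphi(y)\cap\partial\psi(z)$ both on $\operatorname{supp}\gamma$ and at the selected limit points. Lemma~\ref{lem:rigid} applies, and we use its notation.

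At each of these points $(y,z)$, and for every $y'$,
\begin{equation}\label{eq:hop}
g(y')-g(y)\geq\ip z{y'-y}-\tfrac12|y'-y|^2 .
\end{equation}
The same inequality holds for $h$, with the roles of $y$ and $z$ exchanged. If $z\in Q_\pm$, convexity of $h$ on that ball removes the quadratic term there, so $z\in\partial H_\pm(y)$.

Now follow an arrow of the circuit through its selected points $y^0,\ldots,y^I$, with labels $z^l$. At a hub or rung we use the point selected from its supply. At $O_a^\pm$ we use a point of $\operatorname{supp}\gamma$, whose label is in $Q_\pm$. In this way, every point but the last has the type of the arrow. Sum~\eqref{eq:hop} along it. The quadratic terms add up to $O_K(\sigma)$.

For type $\tw$ or $\tf$, the labels are within $r$ of their center $\hat z$. Hence
\begin{equation}\label{eq:chain1}
g(y^I)-g(y^0)\geq\ip{\hat z}{y^I-y^0}-O_K(\sigma).
\end{equation}
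For type $\pm$, replace $z^I$ by any element of $\partial H_\pm(y^I)$. Convexity gives
\[
\ip{z^l}{y^{l+1}-y^l}\geq H_\pm(y^{l+1})-H_\pm(y^l)-\ip{z^{l+1}-z^l}{y^{l+1}-y^l}.
\]
On each straight segment, $y^{l+1}-y^l$ is a fixed vector of length $\sigma$ up to $O(\sigma^2)$. Since $Q_\pm$ has diameter $2$, the last terms telescope to $O(\sigma)$. Thus
\begin{equation}\label{eq:chain2}
(g-H_\pm)(y^I)\geq(g-H_\pm)(y^0)-O(\sigma).
\end{equation}

Add these inequalities around the circuit, and use~\eqref{eq:tune} and $R_3r\leq\sigma$. For a reset, we get
\[
U(\tilde q)+t_0\leq O_K(\sigma).
\]
For a stroke, let $y_A,y_B$ be the selected points in the hubs. The three middle arrows of~\eqref{eq:circuit}, and then the three others, give
\begin{align*}
g(y_B)-g(y_A)&\geq-t_0+t_{i+1}-t_i-O_K(\sigma),\\
c_{a'}-c_a&\geq g(y_B)-g(y_A)-U(\tilde q)-O(\sigma).
\end{align*}
With~\eqref{eq:grad}, this yields
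\[
\ip{\nabla E(\tilde q)}{v_i}+t_{i+1}-t_i-\big(U(\tilde q)+t_0\big)\leq O_K(\sigma).
\]
In both cases the left-hand side is at least $\eps'/2$, by~\eqref{eq:t} and the choice of $\varrho$. This is a contradiction once $\sigma$ is small in terms of $K$ and $\eps'$, which proves~\eqref{eq:stall}.

\smallskip\noindent\emph{Step 4: a lower bound on the dissipation.} We show that each period dissipates at least $\sigma^2\delta/(16K)$. Suppose that one does not. A particle of type $\tf$ that enters or leaves a hub or a rung moves by at least $\sigma/2$. The mass of $\tf$ on each hub and rung therefore varies by less than $\delta/(4K)$ over this period.

Let $f_A,f_B$ be its masses in the hubs, so that $\delta-m\leq f_A+f_B\leq\delta$. The supplies of a reset are $f_B$ and $\delta-f_A\geq f_B$. By~\eqref{eq:stall}, $f_B<\delta/(4K)$ at some time. Hence $f_B\leq\delta/4$ and $f_A\geq\delta/2$ throughout the period.

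At the start of the period, some rung has $W_i\geq\delta/K$. Throughout the period we then have $\delta-W_{i+1}\geq W_i\geq3\delta/(4K)$. All four supplies of stroke $i$ stay above $\delta/(4K)$, contradicting~\eqref{eq:stall}.

\smallskip\noindent\emph{Step 5: conclusion.} Summing over the $N$ periods gives $\cD_\infty\geq\sigma^2\tau/(16K)$. By~\eqref{eq:upper}, for large $N$ the number $\ell=x_\infty|v|$ is bounded below by some $\ell_\eps>0$. Also $\ell\leq\tau|v|\leq\eps$. The first estimate of the proposition follows from~\eqref{eq:v} and~\eqref{eq:upper}. The second follows from the first, since $V\perp\mathbf t(q)$, $|V|\leq1$, and $\nabla E$ stays within $\eps$ of $V$ between $q$ and $q'$. Taking $N$ and $T$ large makes the pump as light and as late as desired.
\end{proof}

\subsection{Infinitely many pumps}

\begin{proof}[Proof of Theorem~\ref{thm:FP}]
Choose $\ell_*\in(0,1)$ such that $|\mathbf t(q)-\mathbf t(q')|\leq\frac14$ for all $q,q'\in\cA$ with $|q-q'|\leq4\ell_*$. Choose positive numbers $\eps_i\leq\min(\ell_*,\frac1{12})$ with $14\sum_i\eps_i<\Delta_0/2$.

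Start from the bulk, whose final state is $\bar q$, and proceed in rounds. In round $i$, apply Proposition~\ref{prop:move} with $\eps=\eps_i$ until the lengths $\ell$ first add up to at least $\ell_*$. This takes finitely many pumps, and the lengths add up to at most $2\ell_*$. The round changes $E$ by at most $14\eps_i$, so all final states remain in $\cA$. Within a round, each pump advances the final state by at least $\ell/2$ in the direction that $\mathbf t$ had at the start of the round. Every round therefore moves the final state by at least $\ell_*/2$.

We require the densities of the $j$th pump, and its moments of orders $0$ to $j$, to be at most $2^{-j}$. We also require it to start after time $j$, and after a time $k_j$ at which the earlier pumps have finished and $q^{k_j}$ is within $1/j$ of their final state.

Let $\nu_1,\nu_2,\mu_0$ be the sums of the contributions of the bulk and of all pumps. They have bounded densities and finite moments of all orders. By Lemma~\ref{lem:alloc}, the trajectory of a given particle up to a given time is the same in all sufficiently large finite systems. At each step, these trajectories define plans that are concentrated on increasing unions of cyclically monotone sets. The plans are therefore optimal, and the trajectories solve~\eqref{eq:lag} for the full inputs.

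The sequence $(q^{k_j})$ is not Cauchy. At time $k_j$ all pumps are idle, and $1+q_a^{k_j}$ is the mass that $\mu_{k_j}$ gives to $P_a+Q_+$. All other mass is at distance at least $1$ from this compact set, since the rows are separated and the labels of the pumps are large. Hence $1+q_a^{k_j}=\int\chi_a\,d\mu_{k_j}$ for a fixed continuous compactly supported function $\chi_a$. It follows that $(\mu_k)$ has no weak limit.
\end{proof}

\begin{rem}[Concerning the supports and the dimension]
For two inputs, some nonconvexity of the supports is necessary. Suppose that one input has a bounded density that is positive almost everywhere on a convex set and vanishes outside it. The first paragraph of the proof of Lemma~\ref{lem:rigid} then shows that every absolutely continuous fixed point couples the inputs optimally, and so is the barycenter. In that case the iteration converges by~\cite[Theorem 3.6]{ABCM}. We do not know whether~\eqref{eq:FP} can diverge for three or more inputs with convex supports, or in dimensions $2$ to $9$.
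\end{rem}

\end{document}
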